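# Match Quality Optimization Without Vacant Seats: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

School districts with coarse priorities can choose among many stable assignments. Abdulkadiroğlu, Dur and Grigoryan show that the stable assignments with given cutoffs lie in a set of stable assignments over which additive match quality can be maximized in polynomial time. For a fixed number of schools, a best stable assignment can therefore be found in polynomial time. We give a shorter proof of this result in their model. After vacant seats are filled with placeholders of worst priority, their characterization becomes a chain of two inequalities, and their optimization becomes the choice of a cheapest permutation. The proof needs no prior characterization of stability, no flow network and no integrality theorem.

## 1 Introduction

Public schools often place many applicants in the same priority class. Stability then leaves a district room to pursue other goals, such as shorter bus rides or higher test scores. Abdulkadiroğlu, Dur and Grigoryan (2024), henceforth ADG, express such a goal as a sum of student-school **match qualities**, to be maximized over the stable assignments.

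Their main theoretical result has three parts. First, every cutoff vector determines a set of stable assignments, described by 'admissible' schools, that contains all stable assignments with those cutoffs. Second, match quality can be maximized over this set in polynomial time. Third, a search over cutoff vectors finds a best stable assignment.[^1]

Much of their argument deals with vacant seats. Vacancies have their own clause in the definition of a blocking pair and their own case in the definition of a cutoff. They also divide the schools into those that must fill and those that need not. ADG carry this division through their characterization and then into a flow network with four kinds of vertices.

We remove the division at the start, by treating each vacancy as an applicant who has the worst priority everywhere and does not care where she sits. Every school is then full, and a single condition remains:

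$$\text{priority of anyone seated at } c\;\le\; r_c\;\le\;\text{priority of anyone who would rather be at } c .$$

Read school by school, the condition implies stability, and every stable assignment meets it at its own cutoffs. Read applicant by applicant, it says which seats each applicant may take. The first reading gives ADG's characterization and the second gives their optimization result.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, and Section 5 compares the two proofs. The proofs are in the Appendix.

## 2 Related Literature

The closest paper is ADG, which is the source of the model, the notion of an admissible school and the results proved here. We know of no other proof of their full statement. Their proof invokes the cutoff characterization of stability (Abdulkadiroğlu et al., 2015; Azevedo and Leshno, 2016) and polynomial-time algorithms for integral minimum-cost flows (Ahuja et al., 1993). Ours invokes neither.

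Several papers fix thresholds in order to reduce stable matching with ties to ordinary matching. Meeks and Rastegari (2020) fix a worst partner type for each type of agent and then solve flow problems. Miyazaki and Tamaki (2026, Lemma 2) consider one-to-one markets. They fix the set of matched agents and the rank of each man's partner, and obtain stable matchings as perfect matchings of an auxiliary graph. Both reductions are used to maximize the size of a matching. Aziz et al. (2026) use cutoff variables in an integer program for school choice, with further constraints for empty seats.

The devices we use are not new. Splitting a school into seats is standard (e.g., Gale and Sotomayor, 1985), and so is padding an assignment problem to make it square. Aziz and Klaus (2019) use dummy agents and null objects to carry stability notions between general markets and balanced ones, and our placeholders are a simple case of that idea. The algorithm in Appendix A is the classical reduction of assignment to shortest paths (Hoffman and Markowitz, 1963), with the recursion of Bellman (1958). Our contribution is the observation that a single padding, with priority $K+1$, absorbs all of ADG's vacancy clauses and so proves their characterization and their reduction together.

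## 3 The Problem

We keep ADG's model and notation. There is a set $S$ of $n\ge1$ students and a set $C$ of $m$ schools. School $c$ has $\kappa_c\ge 1$ seats, and $\sum_c\kappa_c\ge n$.[^2] Student $s$ has a strict preference $P_s$ over schools. At school $c$ she has a priority $\rho_{sc}\in\{1,\dots,K\}$, where smaller is better, and a match quality $q(s,c)\in\mathbb R$.

An **assignment** $\mu$ gives each student $s$ a school $\mu(s)$, so that the set $\mu(c)$ of students at each school $c$ has at most $\kappa_c$ members. Its **quality** is $\sum_s q(s,\mu(s))$. A pair $(s,c)$ **blocks** $\mu$ if $c\,P_s\,\mu(s)$ and at least one of the following holds:

- $|\mu(c)|<\kappa_c$,
- $\rho_{sc}<\rho_{s'c}$ for some $s'\in\mu(c)$.

An assignment that no pair blocks is **stable**, and $\mathscr A$ is the set of stable assignments. A member of $\mathscr A$ with the highest quality is **match quality optimal**.[^3]

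Running times count arithmetic operations and comparisons. For rational $q$, the polynomial bounds below also give running times polynomial in the bit length of the input.

## 4 Maximizing Match Quality

### 4.1 Local and Global Optimization

The **cutoff** of school $c$ under $\mu$ is

$$\rho_c(\mu)=\begin{cases}\max_{s\in\mu(c)}\rho_{sc}&\text{if }|\mu(c)|=\kappa_c,\\ K+1&\text{otherwise.}\end{cases}$$

Write $\rho(\mu)=(\rho_c(\mu))_{c\in C}$. For $r\in\{1,\dots,K+1\}^C$, let $\mathscr A_r=\{\mu\in\mathscr A:\rho(\mu)=r\}$. The schools **admissible** for $s$ are

$$C_s(r)=\{c\in C:\ \rho_{sc}\le r_c,\ \text{ and }\ r_{c'}\le\rho_{sc'}\text{ whenever }c'\,P_s\,c\}.\tag{1}$$

Let $\bar{\mathscr A}_r$ consist of the assignments that give every student an admissible school and fill every school $c$ with $r_c\le K$. The following is ADG's main result.

**Proposition 1.** *In every problem of Section 3:*

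1. *$\mathscr A_r\subseteq\bar{\mathscr A}_r\subseteq\mathscr A$ for every $r\in\{1,\dots,K+1\}^C$.*
2. *For every such $r$, one can find an assignment of highest quality in $\bar{\mathscr A}_r$, or determine that this set is empty, in time polynomial in $n$ and $m$.*
3. *A match quality optimal assignment can be found by applying part 2 at most $(\min\{K,n\}+1)^m$ times.*

The idea of the proof is to put a placeholder of priority $K+1$ in each vacant seat. Every student outranks a placeholder, so a claim to a vacancy becomes an ordinary priority claim. A school with a placeholder has worst priority $K+1$, so every cutoff becomes an ordinary maximum. Finally, (1) bars placeholders from exactly the schools with $r_c\le K$, so the requirement to fill these schools becomes ordinary admissibility. Appendix B.1 gives the full argument.

### 4.2 Repeated Local Optimization

For large districts, ADG iterate part 2 in a procedure they call R-MQO. It starts from a stable assignment $\mu_0$, which they obtain by deferred acceptance with a random tie-breaker. Given $\mu_t$, it sets $r^t=\rho(\mu_t)$ and chooses $\mu_{t+1}$ of highest quality in $\bar{\mathscr A}_{r^t}$. It stops and returns $\mu_{t+1}$ as soon as $\rho(\mu_{t+1})=r^t$. Their guarantee for this procedure, their Proposition 2, follows as well.

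**Proposition 2.** *From any stable $\mu_0$, R-MQO returns a stable assignment after at most $Km+1$ steps. If some $r^t$ that it visits is the cutoff vector of a match quality optimal assignment, then its output is match quality optimal.*

## 5 Discussion

Table 1 lists the steps of ADG's proof and what replaces each of them.

| Step in ADG | Here |
|---|---|
| Cited cutoff characterization (their Observation 1) | Not needed |
| Proof of the inclusions, with separate treatment of schools that must fill (their Appendix C.1) | One maximum and one use of transitivity |
| Network with supplies, demands, transshipment vertices and a sink (their Appendix A) | A square cost matrix |
| Two-way translation between flows and assignments, checked at four kinds of vertices (their Lemma 1) | Deleting the placeholders |
| Cited polynomial algorithm for integral minimum-cost flow | A cheapest permutation, with the algorithm proved in Appendix A |

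Table 1: The two proofs of Proposition 1.

The last ingredient cannot be avoided. Take $K=1$, $m=n$, unit capacities and $r=(1,\dots,1)$. Then $\bar{\mathscr A}_r$ contains every bijection from $S$ to $C$, so part 2 includes the problem of finding a cheapest permutation. A reader who accepts the Hungarian method (Kuhn, 1955; Munkres, 1957), as ADG accept minimum-cost flow, can skip Appendix A.

The proof never uses strictness of students' preferences. Both propositions therefore also hold when students have ties, with $P_s$ read as strict preference.

We do not claim a faster algorithm. ADG's network has one vertex per school rather than one column per seat, and it remains the more compact formulation for computation. We also do not revisit their supplementary results on bounding cutoffs and on hardness.

## A The Cheapest Permutation

The following fact is classical. We prove it so that the argument relies on no outside algorithm.

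**Lemma 1.** *Given a real $N\times N$ matrix $w$, a permutation $\pi$ minimizing the cost $\sum_i w(i,\pi(i))$ can be found in $O(N^4)$ operations.*

*Proof.* We solve the leading $k\times k$ block for $k=1,\dots,N$ in turn. The case $k=1$ is trivial. For $k\ge2$, reorder the first $k-1$ columns so that the identity solves the previous block. For $i,j\le k$, give the arc $i\to j$ the length $d(i,j)=w(i,j)-w(i,i)$.

The cost of a permutation of $\{1,\dots,k\}$ is the cost of the identity plus the lengths of its cycles. A cycle that avoids $k$ has nonnegative length, since otherwise it would improve the solution of the previous block. Hence a shortest cycle through $k$, possibly the loop $k\to k$, is an optimal permutation when all other points are left fixed.

To find such a cycle, compute for $i\le k$ and $1\le t<k$

$$L_1(i)=d(i,k),\qquad L_{t+1}(i)=\min_{j<k}\,\big[d(i,j)+L_t(j)\big].$$

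By induction, $L_t(i)$ is the least length of a $t$-arc walk from $i$ to $k$ whose interior avoids $k$. So no cycle through $k$ is shorter than $\min_{t\le k}L_t(k)$. Trace back a walk attaining this minimum, and erase cycles from its interior until no interior vertex repeats. The erased cycles avoid $k$, so the length does not rise, and what remains is a shortest cycle through $k$. This takes $O(k^3)$ operations. ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 1

A school with more than $n$ seats is never full, so lowering its capacity to $n+1$ changes none of the objects defined above. We may thus assume that $N=\sum_c\kappa_c\le m(n+1)$.

Add $N-n$ **placeholders**. Each has priority $K+1$ and match quality $0$ at every school, and prefers no school to another. By (1), the schools admissible for a placeholder are those with $r_c=K+1$.

Call students and placeholders **agents**, and call a bijection from agents to seats a **seating**. Deleting the placeholders turns a seating into an assignment of the same quality, and every assignment arises in this way.

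Take any seating, let $\mu$ be its assignment, and write $\mu(i)$ for the school of agent $i$. A school has a vacancy under $\mu$ exactly when it seats a placeholder. With $i$ and $j$ ranging over all agents, the definitions therefore read:

(a) $\rho_c(\mu)=\max\{\rho_{jc}:\mu(j)=c\}$.

(b) $\mu\in\mathscr A$ if and only if $\rho_{jc}\le\rho_{ic}$ whenever $\mu(j)=c$ and $c\,P_i\,\mu(i)$.

(c) $\mu\in\bar{\mathscr A}_r$ if and only if every agent is at an admissible school, that is,

$$\rho_{jc}\le r_c\ \text{ whenever }\mu(j)=c,\qquad\text{and}\qquad r_c\le\rho_{ic}\ \text{ whenever }c\,P_i\,\mu(i).$$

*Part 1.* If $\mu\in\mathscr A_r$, then (a) gives the first inequality in (c), and maximizing over $j$ in (b) gives the second. If $\mu\in\bar{\mathscr A}_r$, then chaining the two inequalities in (c) gives the inequality in (b).

*Part 2.* Let $Q=\sum_{s,c}|q(s,c)|$. Charge agent $i$ the cost $-q(i,c)$ for a seat at an admissible school $c$, and $2Q+1$ for any other seat. By (c), a seating with $\mu\in\bar{\mathscr A}_r$ costs minus the quality of $\mu$, which is at most $Q$. Every other seating costs at least $Q+1$. Find a cheapest seating by Lemma 1. If its cost exceeds $Q$, then $\bar{\mathscr A}_r$ is empty. Otherwise its assignment has the highest quality in $\bar{\mathscr A}_r$.

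*Part 3.* Every cutoff of $c$ lies in $R_c=\{\rho_{sc}:s\in S\}\cup\{K+1\}$, a set with at most $\min\{K,n\}+1$ elements. By part 1, $\mathscr A$ is the union of the sets $\bar{\mathscr A}_r$ over $r\in\prod_cR_c$. Apply part 2 to each such $r$ and keep the best assignment found. ∎

### B.2 Proof of Proposition 2

If $\mu_t$ is stable, then $\mu_t\in\bar{\mathscr A}_{r^t}\subseteq\mathscr A$ by Proposition 1. Hence $\mu_{t+1}$ exists, is stable, and has at least the quality of $\mu_t$.

By (a) and (c), $r^{t+1}\le r^t$ in every coordinate. The integer $\sum_c r^t_c$ lies between $m$ and $(K+1)m$ and falls at every step except the last. There are thus at most $Km+1$ steps.

Since quality never falls, the output is at least as good as every member of $\bar{\mathscr A}_{r^t}\supseteq\mathscr A_{r^t}$ for every visited $r^t$. This proves the last claim. ∎

[^1]: ADG label no statement a theorem. The three parts are their Proposition 1, the flow solution in their Section 4.1 and Appendix A, and the exhaustive search described at the start of their Section 4.2.

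[^2]: As in ADG, remaining unassigned can be represented by an extra school with room for everyone.

[^3]: Gale and Shapley (1962) prove that a stable assignment exists when all rankings are strict. Breaking ties arbitrarily then shows that $\mathscr A\ne\emptyset$. This is the only result we use without proof, and it serves only to guarantee that there is a stable assignment to find or to start from.
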